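# A Globalization of ALADIN with $O(\epsilon^{-3/2})$ Communication Rounds for Distributed Non-Convex Optimization under LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the number of communication rounds that ALADIN needs for separable non-convex problems with affine coupling and non-convex local inequality constraints. The original globalization of ALADIN is shown to stall on a strictly convex quadratic program, and a replacement is proposed. The analysis assumes an objective bounded from below, bounded derivatives, Lipschitz Hessians, a uniform linear independence constraint qualification (LICQ), globally solved local problems, and a sufficiently large fixed penalty. From a nearly feasible start, the new method finds an $\epsilon$-KKT point in
$$O\big(\min\{\epsilon^{-2},\ p+(1+q)\epsilon^{-3/2}\}\big)$$
rounds, where $p$ counts the inequality constraints and $q$ the non-affine ones. For feasible problems with compact local sets, an arbitrary start adds a number of rounds that does not depend on $\epsilon$. For bounded $q$, the bound is optimal among deterministic methods that use the same type of round with penalties of at least $2$. Near a regular minimizer, every full ALADIN step with exact derivatives is accepted, and convergence is Q-quadratic. A variant finds approximate second order points.

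## 1. Introduction

Power grids, sensor networks, and distributed control systems consist of agents that have their own nonlinear models and interact through linear balance equations. The associated optimization problems take the form

$$\min_x\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\qquad h_i(x_i)\le0,\quad i\in\{1,\dots,N\},\tag{1.1}$$

with smooth, possibly non-convex functions $f_i$ and $h_i$. This paper asks how often the agents must communicate with a coordinator before the KKT conditions hold up to a tolerance $\epsilon$.

The Augmented Lagrangian based Alternating Direction Inexact Newton method (ALADIN) of Houska, Frasch, and Diehl [9] alternates between decoupled nonlinear programs and a coupled equality constrained quadratic program (QP). The main global result, Theorem 2 of [9], asserts finite termination but gives no bound on the number of iterations. The accompanying local result, Theorem 4 of [9], allows iterations without primal progress arbitrarily close to a minimizer. Later work treats global convergence for convex problems [6, 10], local convergence under inexact coordination [7], and a bi-level globalization for non-convex consensus problems [5].

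Complexity bounds are available for relatives of the alternating direction method of multipliers (ADMM). The two-level method of Sun and Sun [16] and the Jacobi scheme of Subramanyam et al. [15] allow non-convex local sets and need $O(\epsilon^{-4})$ iterations. Dual descent ADMM [17] improves this to $O(\epsilon^{-3})$ or $O(\epsilon^{-2})$ under additional conditions. Pan [14] obtains $O(\epsilon^{-3})$ under a uniform Mangasarian–Fromovitz condition. For convex local sets, smoothed proximal methods achieve $O(\epsilon^{-2})$ under regularity assumptions [19, 20]. These methods exchange no Hessians, and several of them need less regularity than is assumed below. We are not aware of an earlier worst-case bound with an exponent below $2$ for a decomposition method with non-convex local inequalities.

In centralized optimization, cubic regularization needs $O(\epsilon^{-3/2})$ iterations [13], and this exponent is optimal [1]. Dimou and O'Neill [3] obtain the same rate for equality constraints. Nabou and Necoara [11] obtain it for inequalities with a feasible method that uses a separate second order model of every constraint. An ALADIN coordinator has less information. It receives one Hessian of the Lagrangian per agent, and it learns nothing about inactive constraints.

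**Outline of the Paper and Contributions**

Section 2 reviews ALADIN and shows by an example that Theorem 2 of [9] does not hold as stated. Section 3 introduces a new globalization, and Section 4 relates its ingredients to earlier work. Section 5 contains the main result, Theorem 4. Under the smoothness and LICQ conditions (A1)–(A3) below, a sufficiently large penalty, and a nearly feasible start, it bounds the number of rounds by a multiple of
$$\min\{\epsilon^{-2},\ p+(1+q)\epsilon^{-3/2}\}.$$
Neither strict complementarity nor second order sufficiency is needed. The same section treats arbitrary starting points and second order conditions. Section 6 proves that full steps are accepted near regular minimizers. Section 7 gives a deterministic lower bound that matches Theorem 4 for bounded $q$, and Section 8 concludes.

**Notation**

We write $f(x)=\sum_if_i(x_i)$ and $A=(A_1,\dots,A_N)$. The scalar components of all functions $h_i$ are listed as $c_1,\dots,c_p$, and $q$ of them are not affine. The columns of $\nabla c$ are the gradients $\nabla c_j$. Moreover,
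$$X=\{y\mid c(y)\le0\},\qquad I(y)=\{j\mid c_j(y)=0\},\qquad \mathcal L(y,\lambda,\kappa)=f(y)+\lambda^{\mathsf T}(Ay-b)+\kappa^{\mathsf T}c(y).$$
Norms are Euclidean or spectral. Vectors indexed by a subset of $\{1,\dots,p\}$ are extended by zero.

A point $y\in X$ is an *$\epsilon$-KKT point* if there are $\lambda$ and $\kappa\ge0$ with $\kappa^{\mathsf T}c(y)=0$ and $\|(\nabla_y\mathcal L(y,\lambda,\kappa),\,Ay-b)\|\le\epsilon$. A KKT point is *regular* if LICQ, strict complementarity, and the second order sufficient condition hold.

LICQ implies that $A$ has full row rank, and we normalize $AA^{\mathsf T}=I$. This preserves the decoupling and changes the norm of the coupling residual by at most a fixed factor.

## 2. Review of ALADIN

In a *round* at $(x,\lambda)$ with penalty $\rho$, the agents compute in parallel a global minimizer $y$ of the separable problem

$$V(x,\lambda)=\min_{y\in X}\ f(y)+\lambda^{\mathsf T}(Ay-b)+\frac\rho2\|y-x\|^2 .\tag{2.1}$$

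They report $y$ and $f(y)$. If $y$ has a multiplier $\kappa$, they also report $\kappa$, $\nabla f(y)$, the block diagonal matrix $H=\nabla^2_y\mathcal L(y,\lambda,\kappa)$, and the indices and gradients of the active constraints. This corresponds to Steps 1 and 3 of Algorithm 2 in [9] with unit scaling matrices. We define

$$u=x-\frac{A^{\mathsf T}\lambda}\rho,\qquad e=\rho(x-y),\qquad r=Ay-b,\qquad \pi=\|(e,r)\| .\tag{2.2}$$

The vector $u$ is the *center* of the round, since $y$ minimizes $f+\frac\rho2\|\cdot-u\|^2$ over $X$. If $\kappa$ exists, then $e=\nabla_y\mathcal L(y,\lambda,\kappa)$, so $y$ is a $\pi$-KKT point.

Next, the coordinator solves

$$\min_{d,s}\ \tfrac12d^{\mathsf T}Hd+\nabla f(y)^{\mathsf T}d+\lambda^{\mathsf T}s+\tfrac\mu2\|s\|^2\quad\text{s.t.}\quad A(y+d)=b+s,\quad \nabla c_j(y)^{\mathsf T}d=0\ \ (j\in I(y)),\tag{2.3}$$

possibly with approximate derivatives. If $\lambda_{\rm QP}$ denotes the multiplier of the first constraint, the *full step* is $(x^+,\lambda^+)=(y+d,\lambda_{\rm QP})$.

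The globalization in [9] uses the penalty function
$$\Phi(x)=f(x)+\bar\lambda\|Ax-b\|_1+\bar\kappa\sum_j\max\{0,c_j(x)\}$$
with large weights. It tries the full step and then $x^+=y$, and requires a strict decrease of $\Phi$ in both cases. If both trials fail, it keeps $x$ and searches along $\lambda_{\rm QP}-\lambda$. However, this direction can vanish at a non-optimal point.

**Example 2.1.** Consider the problem
$$\min_{x\in\mathbb R^2}\ \tfrac12(x_1-1)^2+2(x_2-1)^2\quad\text{s.t.}\quad x_1-x_2=0,\qquad 2x_1-x_2\le\tfrac12$$
with one agent. Its minimizer $(\frac12,\frac12)$ is regular, with multipliers $\lambda^*=-\frac92$ and $\kappa^*=\frac52$. Start at $x=0$, $\lambda=0$, and take any $\rho\ge2$, $\mu>0$, $\bar\lambda\ge9$, and $\bar\kappa\ge5$. The starting point is feasible with an inactive inequality. Its projection onto the feasible set is therefore regular, as required in [9].

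The round returns $y=(\frac1{1+\rho},\frac4{4+\rho})$. Since $y_2\ge2y_1$, the inequality is inactive. With exact derivatives, (2.3) gives $y+d=(1,1)$, $s=0$, and $\lambda_{\rm QP}=0$. The full step is rejected because $\Phi(1,1)=\bar\kappa/2\ge\frac52=\Phi(0)$. The second trial is rejected because convexity gives
$$\Phi(y)-\Phi(0)\ge-(y_1+4y_2)+9(y_2-y_1)\ge0 .$$
Finally, $\lambda_{\rm QP}-\lambda=0$. The iterate never changes, although $\rho\|y-x\|_1\ge2$. Thus the method does not terminate for any tolerance below $2$. ◇

## 3. Globalized Distributed Optimization Algorithm

Let $f$ and $c$ be twice continuously differentiable on an open convex set $U$ that contains all points within distance $1$ of $X$. The following assumptions involve one constant $L\ge1$.

- **(A1)** We have $f\ge0$ on $X$. The norms of $\nabla f$, $\nabla^2f$, and $\nabla c$ are at most $L$ on $U$, and $\sum_j\sup_U\|\nabla^2c_j\|^2\le L^2$.
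- **(A2)** If $y\in X$ and $\|Ay-b\|\le1/L$, then $\|(\lambda,\kappa)\|\le L\|A^{\mathsf T}\lambda+\nabla c(y)\kappa\|$ for all $\lambda$ and all $\kappa\in\mathbb R^p$ supported on $\{j\mid c_j(y)\ge-1/L\}$.
- **(A3)** For every $\kappa$, the map $\nabla^2(f+\kappa^{\mathsf T}c)$ is Lipschitz on $U$ with constant $L(1+\|\kappa\|)$.

The condition $f\ge0$ only fixes an additive constant in an objective that is bounded from below. Most of these uniform bounds are not stated in [9]. They hold automatically for compact local sets, LICQ, and locally Lipschitz Hessians (Corollary 5). The method starts at a point with

$$x^0\in X,\qquad f(x^0)\le L,\qquad \|Ax^0-b\|\le1/\rho .\tag{3.1}$$

This requirement does not involve $\epsilon$. Progress is measured by the merit function

$$\Psi=V(x,\lambda)+\rho^2\|r\|^2=f(y)+\lambda^{\mathsf T}r+\frac{\|e\|^2}{2\rho}+\rho^2\|r\|^2,\tag{3.2}$$

whose value is known after one round. A superscript $+$ marks quantities that belong to the round at $(x^+,\lambda^+)$.

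---

**Algorithm 1: Globalized ALADIN**

**Input:** A point $x^0$, a penalty $\rho$, a tolerance $\epsilon\ge0$, and a threshold $\tau\ge0$.

**Initialization:** Set $\bar\pi=\infty$ and perform a round at $(x,\lambda)=(x^0,0)$.

**Repeat:**

1. Set $\bar\pi\leftarrow\max\{\epsilon,\min\{\bar\pi,\pi\}\}$ and $\Delta=\sqrt{\bar\pi}/\rho$. If $\pi\le\epsilon$, return $y$. Otherwise, call the iteration *coarse* if $\pi>\min\{\tau,\Delta/\rho\}$, and *fine* if not.

2. Optionally, perform a round at any trial point $(x^+,\lambda^+)$, for example the full step. Accept it and go to Step 4 if $\|r^+\|\le\rho^{-1/2}$ and the applicable test holds:
$$\text{coarse:}\qquad \Psi^+\le\Psi-\pi^2/\rho^3;\tag{3.3}$$
$$\text{fine:}\qquad \Psi^+\le\Psi-\Delta^3,\quad\text{or}\quad\big[\,\pi^+\le\bar\pi/4\ \text{ and }\ \Psi^+\le\Psi+\rho\Delta^3\,\big].\tag{3.4}$$

3. In a fine iteration, run Algorithm 2. In a coarse iteration, perform a round at
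$$x^+=x+\frac{y-x}{20\rho},\qquad \lambda^+=\lambda+\rho r .\tag{3.5}$$

4. Replace the current iterate and its round by $(x^+,\lambda^+)$ and its round.

---

Algorithm 2 maintains a working set $W$ with an anchor point $y^j$ for each $j\in W$. It uses
$$\ell_j(d)=c_j(y^j)+\nabla c_j(y^j)^{\mathsf T}(y+d-y^j),\qquad D=\{d\mid Ad=-r,\ \ell(d)\le0\},$$
$$Q(d)=\nabla f(y)^{\mathsf T}d+\tfrac12d^{\mathsf T}Hd .$$
The Jacobian of $\ell$ is denoted by $C$. The coordinator knows which constraints are affine. It can therefore *store* an affine constraint after seeing it active once.

---

**Algorithm 2: Model Step**

**Initialization:** Let $W$ consist of $I(y)$ and all stored constraints with $c_j(y)\ge-\rho\Delta$. Set $y^j=y$ for $j\in W$, and set $\omega=40(1+\|H\|)$.

a) Let $\nu$ be the point of least norm in $D$ with $\ell_j(\nu)=0$ for $j\in I(y)$. Set $d_0=\nu$.

b) For $k=1,2,\dots$, minimize $\nabla Q(d_{k-1})^{\mathsf T}d+\frac\omega2\|d-d_{k-1}\|^2$ over $D$. Denote the solution by $d_k$ and its multipliers by $(\hat\lambda,\hat\kappa)$. Set
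$$v=\nabla Q(d_k)+A^{\mathsf T}\hat\lambda+C^{\mathsf T}\hat\kappa,\qquad \delta=Q(\nu)-Q(d_k).$$
Stop with $d=d_k$ as soon as $\|v\|\le\rho\Delta^2$ or $\delta\ge\rho\Delta^3$.

c) Perform a round at $(x^+,\lambda^+)=(y+d+v/\rho,\ \hat\lambda)$. If $I(y^+)\subseteq W$, return this point.

d) Otherwise, add each $j\in I(y^+)\setminus W$ to $W$ with anchor $y^j=y^+$. Store the affine ones and go to a).

---

An execution of d) is called a *repetition*. In an optional variant, called *persistent reporting*, every constraint added in d) is stored, and its value and gradient are reported in all later rounds.

## 4. Similarities and Differences Compared to Existing Methods

The rounds, the full step, and the function $V$ are those of [9]. The merit function (3.2) is a Lagrangian plus squared KKT residuals, in the manner of Di Pillo and Grippo [4]. Here it is evaluated only at solutions of (2.1), where the local inequalities and complementarity hold exactly. Testing fast steps on an envelope function, with a slow splitting step as a fallback, follows Themelis, Stella, and Patrinos [18]. The slowly moving proximal center in (3.5) is an idea of Zhang and Luo [19].

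Algorithm 2 combines the normal step of composite-step SQP methods with constraint generation, as in external active set methods [2]. The scales $\Delta$, $\Delta^2$, and $\Delta^3$ for steps, residuals, and decreases come from cubic regularization [13]. The main new estimate is Lemma 3. It shows that $\Psi$ decreases as the model predicts, up to an error of order $\Delta^3$. This holds although the constraints are linearized at different points and the active set may change.

Unlike (2.3), the QPs in Algorithm 2 contain inequalities. They are strictly convex and require no communication. For $\tau=0$, Algorithm 2 is never called, and the coordinator needs only linear algebra.

## 5. Global Convergence Analysis

Throughout this section, (A1) and (A2) hold. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $L$, and in particular not on $\rho$. We assume $\rho\ge\rho_0(L)$, where $\rho_0(L)$ is enlarged finitely many times in the proofs.

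The first lemma describes the stability of (2.1) without assuming strict complementarity.

**Lemma 1.** *Let $\sigma=\rho^{-1/3}$, let $\bar y\in X$ satisfy $\|A\bar y-b\|\le\sigma$, and consider rounds whose centers lie within distance $\sigma$ of $\bar y$.*

*(i) Every solution $y$ has a unique multiplier $\kappa$, and*
$$\|y-u\|\le\|\bar y-u\|+2L/\rho,\qquad\|y-\bar y\|\le3\sigma,\qquad\|\kappa\|\le2L\rho\sigma .$$

*(ii) Let $W\supseteq I(y)$, with $c_j(\bar y)\ge-3L\sigma$ for $j\in W$. Let $\|\hat y-\bar y\|\le3\sigma$, and let $\hat\kappa,\hat c\in\mathbb R^W$ satisfy $\hat\kappa\ge0\ge\hat c$, $\hat\kappa^{\mathsf T}\hat c=0$, and $\|\hat\kappa\|\le2L\rho\sigma$. Define*
$$a=\nabla f(\hat y)+\nabla c(\hat y)\hat\kappa+\rho(\hat y-u),\qquad \xi=c_W(\hat y)-\hat c .$$
*Then $\rho\|y-\hat y\|+\|\kappa-\hat\kappa\|\lesssim\|a\|+\rho\|\xi\|$.*

*(iii) For two such rounds, the difference $w=y^+-y$ satisfies, for every vector $\zeta$,*
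$$\tfrac34\|w\|^2\le w^{\mathsf T}(u^+-u),\qquad \|\zeta\|\le L\big(\|u^+-u+A^{\mathsf T}\zeta\|+2\|w\|\big).$$

*Proof.* Comparing the objective values at $y$ and $\bar y$ gives
$$\tfrac\rho2\big(\|y-u\|^2-\|\bar y-u\|^2\big)\le L\|y-\bar y\|\le L\big(\|y-u\|+\|\bar y-u\|\big).$$
This proves the first two bounds in (i). Hence $\|Ay-b\|\le4\sigma\le1/L$, and (A2) applies at $y$. It yields a unique multiplier with $\nabla f(y)+\nabla c(y)\kappa+\rho(y-u)=0$, and $\|\kappa\|\le L(3L+\rho\sigma)\le2L\rho\sigma$.

For (ii), put $w=y-\hat y$ and $k=\kappa-\hat\kappa$. Subtracting the definition of $a$ from the stationarity equation gives
$$\rho w+\nabla c(y)k=-a+O(\rho\sigma\|w\|).\tag{5.1}$$
Since $c_j(y)\ge-6L\sigma\ge-1/L$ on $W$, (A2) implies $\|k\|\lesssim\|a\|+\rho\|w\|$. The sign and complementarity conditions give
$$0\le k^{\mathsf T}(c_W(y)-\hat c)=k^{\mathsf T}\xi+w^{\mathsf T}\nabla c(y)k+O(\rho\sigma\|w\|^2).$$
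Multiplying (5.1) by $w$ therefore yields
$$\tfrac34\rho\|w\|^2\le-a^{\mathsf T}w+k^{\mathsf T}\xi .\tag{5.2}$$
Inserting the bound on $k$ and solving the resulting quadratic inequality for $\rho\|w\|$ proves (ii).

For (iii), apply this calculation to the second round with $W=I(y)\cup I(y^+)$ and $(\hat y,\hat\kappa,\hat c)=(y,\kappa,c_W(y))$. The hypotheses hold by (i), and we have $\xi=0$ and $a=\rho(u-u^+)$. The first inequality is (5.2). For the second, divide (5.1) by $\rho$, add $A^{\mathsf T}\zeta$, and use (A2) at $y^+$. □

Call an iterate *admissible* if $\|r\|\le1/L$ and $\Psi\le11L^2$. At such an iterate, (A2) guarantees a multiplier $\kappa$ and gives $\|(\lambda,\kappa)\|\le L(L+\|e\|)$. Young's inequality applied to $\lambda^{\mathsf T}r$ then shows that

$$\Psi\ge-1+\frac{\|e\|^2}{4\rho}+\frac{\rho^2}2\|r\|^2 .\tag{5.3}$$

Thus $\|e\|\lesssim\sqrt\rho$, $\|r\|\lesssim1/\rho$, and $\|u-y\|=\|e-A^{\mathsf T}\lambda\|/\rho\lesssim\rho^{-1/2}$. Consequently, Lemma 1 applies with $\bar y=y$ to all centers within distance $O(\rho^{-1/2})$ of $u$.

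**Lemma 2.** *At an admissible iterate, the step (3.5) satisfies $\Psi^+\le\Psi-2\pi^2/\rho^3$ and $\|r^+\|\le\rho^{-1/2}$.*

*Proof.* Put $t=e/(20\rho^2)$ and $w=y^+-y$, so that $u^+-u=-t-A^{\mathsf T}r$. Lemma 1(iii) with $\zeta=r$ gives
$$r^{\mathsf T}Aw\le-t^{\mathsf T}w-\tfrac34\|w\|^2,\qquad \|r\|^2\le L^2\big(2\|t\|^2+8\|w\|^2\big).$$
Since $r^+=r+Aw$ and $\|A\|=1$, it follows that
$$\|r^+\|^2\le\|r\|^2-\tfrac14\|w\|^2+4\|t\|^2\le\Big(1-\frac1{32L^2}\Big)\|r\|^2+5\|t\|^2 .$$
In particular, $\|r^+\|\lesssim1/\rho$. Using $y$ as a candidate in the new local problem gives
$$V^+\le V+\rho\|r\|^2-\frac{\|e\|^2}{40\rho^2}.$$
Together, these estimates yield
$$\Psi^+\le\Psi-\frac{\|e\|^2}{80\rho^2}-\Big(\frac{\rho^2}{32L^2}-\rho\Big)\|r\|^2\le\Psi-\frac{2\pi^2}{\rho^3}.\qquad\square$$

**Lemma 3.** *Let (A3) hold, let the iterate be admissible, and let $\Delta>0$ satisfy $\rho\pi\le\Delta\le\rho^{-3}$. Then Algorithm 2 is well-defined and finite, and Step d) never adds a previously stored constraint. The output satisfies $\|r^+\|\le\rho^{-1/2}$, $\delta\ge0$, and*
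$$\Psi^+\le\Psi-\tfrac12\delta+\tfrac14\rho\Delta^3,\qquad \pi^+\le\|v\|+O(\rho\Delta^2).\tag{5.4}$$

*Proof.* Since $\|e\|\le1$, we have $\|(\lambda,\kappa)\|\lesssim1$, $\|H\|\lesssim1$, and $\omega\lesssim1$. The first part of the proof bounds the steps in every pass. The second part analyzes the last pass.

*Part 1.* We show by induction over the passes that
$$\|y^j-y\|\le10\Delta\quad\text{and}\quad c_j(y)\ge-\rho\Delta\qquad\text{for all }j\in W.\tag{5.5}$$
This holds initially. Assuming (5.5), condition (A1) gives
$$\|C-\nabla c_W(y)^{\mathsf T}\|\lesssim\Delta,\qquad \|\ell(d)-c_W(y+d)\|\lesssim\Delta^2\quad\text{for }\|d\|\le6\Delta .\tag{5.6}$$
By (A2), the matrix obtained by stacking $A$ and $C$ has full row rank, with smallest singular value at least $1/(2L)$. Hence the system $Ad=-r$, $\ell(d)=c_W(y)$ has a solution of norm $O(\|r\|+\Delta^2)$. This solution is a candidate in a), so $\nu$ exists and
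$$\|\nu\|\lesssim\|r\|+\Delta^2,\qquad\text{in particular}\quad\|\nu\|\le\Delta .\tag{5.7}$$

The multiplier $\kappa$ is supported on $I(y)$, where the anchors equal $y$. Therefore, for $d\in D$,
$$Q(d)-\lambda^{\mathsf T}r=m(d):=e^{\mathsf T}d+\tfrac12d^{\mathsf T}Hd-\kappa^{\mathsf T}\ell(d).\tag{5.8}$$
The term $-\kappa^{\mathsf T}\ell(d)$ is nonnegative on $D$ and vanishes at $\nu$.

In step $i$ of b), let $s_i=\|d_i-d_{i-1}\|$. The residual of this step is $v_i=(H-\omega I)(d_i-d_{i-1})$, so $\|v_i\|\le2\omega s_i$. The optimality of $d_i$ gives
$$Q(d_{i-1})-Q(d_i)\ge\frac\omega2s_i^2\ge\max\Big\{\frac{\|v_i\|s_i}4,\ \frac{\|v_i\|^2}{8\omega}\Big\}.\tag{5.9}$$
Before the last step, $\|v_i\|>\rho\Delta^2$ and the accumulated decrease is below $\rho\Delta^3$. Thus b) stops at an index $k\le1+8\omega/(\rho\Delta)$, and $\|d_{k-1}-\nu\|\le4\Delta$.

If the last step had length $s_k>\Delta$, then (5.8) and (5.9) would give
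$$\frac\omega2s_k^2\le\delta\le\|e\|\,\|d-\nu\|+\tfrac12\|H\|\big(\|\nu\|^2+\|d\|^2\big)\le\big(5+\tfrac{37}2\|H\|\big)s_k^2 .$$
This contradicts the choice of $\omega$. Hence
$$\|d\|\le6\Delta,\qquad\|v\|\lesssim\Delta,\qquad\|v\|^2\lesssim\delta .\tag{5.10}$$

The identity
$$A^{\mathsf T}(\hat\lambda-\lambda)+C^{\mathsf T}(\hat\kappa-\kappa)=v-Hd-e\tag{5.11}$$
now implies $\|(\hat\lambda-\lambda,\hat\kappa-\kappa)\|\lesssim\Delta$. Consequently,
$$u^+-u=d+\big(v-e-A^{\mathsf T}(\hat\lambda-\lambda)\big)/\rho$$
has norm at most $7\Delta$, and Lemma 1(iii) gives $\|y^+-y\|\le10\Delta$. Every $j\in I(y^+)$ therefore satisfies $c_j(y)\ge-10L\Delta\ge-\rho\Delta$. This proves (5.5) for the next pass. It also shows that a stored constraint in $I(y^+)$ already belongs to $W$. Each repetition enlarges $W$, so the algorithm is finite.

*Part 2.* In the last pass, $I(y^+)\subseteq W$. Apply Lemma 1(ii) to the new round with $\hat y=y+d$ and $\hat c=\ell(d)$. By (5.6), $\xi=O(\Delta^2)$. By (A3), (5.6), and (5.11),
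$$a=\nabla_y\mathcal L(\hat y,\hat\lambda,\hat\kappa)-v=e+Hd+A^{\mathsf T}(\hat\lambda-\lambda)+C^{\mathsf T}(\hat\kappa-\kappa)-v+O(\Delta^2)=O(\Delta^2).$$
With $w=y^+-\hat y$, we obtain
$$\|w\|\lesssim\Delta^2,\qquad\|\kappa^+-\kappa\|\lesssim\Delta+\rho\Delta^2\lesssim\Delta,\qquad e^+=v-\rho w,\qquad r^+=Aw .\tag{5.12}$$
This proves the claims about $r^+$ and $\pi^+$.

Next, we compare the true and the linearized constraint values. If $\kappa^+_j>0$, then $-\kappa_jc_j(y^+)=0\le-\kappa_j\ell_j(d)$. If $\kappa_j^+=0$, then $\kappa_j=|\kappa_j-\kappa_j^+|$. Summing over $W$ gives
$$-\kappa^{\mathsf T}c(y^+)\le-\kappa^{\mathsf T}\ell(d)+\|\kappa-\kappa^+\|\,\|c_W(y^+)-\ell(d)\|\le-\kappa^{\mathsf T}\ell(d)+O(\Delta^3).$$
A Taylor expansion of $\mathcal L(\cdot,\lambda,\kappa)$ at $y$ therefore yields
$$f(y^+)+\lambda^{\mathsf T}r^+=\mathcal L(y^+,\lambda,\kappa)-\kappa^{\mathsf T}c(y^+)\le f(y)+\lambda^{\mathsf T}r+m(d)+O(\Delta^3).$$
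Here $m(d)=m(\nu)-\delta$. By (5.7) and Young's inequality,
$$m(\nu)\le O\big(\|e\|\|r\|+\|r\|^2+\Delta^3\big)\le\frac{\|e\|^2}{2\rho}+\rho^2\|r\|^2+O(\Delta^3).$$
Hence $f(y^+)+\lambda^{\mathsf T}r^+\le\Psi-\delta+O(\Delta^3)$. By (5.10) and (5.12), the remaining terms of $\Psi^+$ satisfy
$$(\hat\lambda-\lambda)^{\mathsf T}r^++\frac{\|e^+\|^2}{2\rho}+\rho^2\|r^+\|^2\le\frac{\|v\|^2}\rho+O(\Delta^3+\rho^2\Delta^4)\le\frac\delta2+O(\Delta^3).$$
Adding the two estimates proves (5.4). □

**Theorem 4.** *For every $L\ge1$ there are constants $\rho_0$ and $K$ with the following properties. Let (A1), (A2), and (3.1) hold, let $\rho\ge\rho_0$, and let $\epsilon\in(0,1]$. The trial points in Step 2 may be arbitrary.*

*(i) For $\tau=0$, Algorithm 1 returns an $\epsilon$-KKT point after at most $K\rho^3\epsilon^{-2}$ rounds.*

*(ii) If (A3) also holds and $\tau=\min\{(1+p)^{-1/2},(1+q)^{-2}\}$, it returns an $\epsilon$-KKT point after at most*
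$$K\rho^7\min\big\{\epsilon^{-2},\ p+(1+q)\epsilon^{-3/2}\big\}$$
*rounds.*

*(iii) With persistent reporting, (ii) holds with $q$ replaced by $0$, both in $\tau$ and in the bound.*

*Proof.* The first part shows that all iterates are admissible. The second part counts rounds.

*Part 1.* Lemma 1(i) with $\bar y=x^0$ shows that the first round has $\|r\|\le3L/\rho$. Since $V\le f(x^0)\le L$, it also has $\Psi\le10L^2$.

In a fine iteration, $\bar\pi\le\pi$, and so $\rho\pi\le\Delta\le\sqrt\pi/\rho$. This implies $\pi\le\rho^{-4}$ and $\Delta\le\rho^{-3}$. Lemmas 2 and 3 show that, at an admissible iterate, the point produced in Step 3 passes the tests of Step 2. Indeed, if $\delta\ge\rho\Delta^3$, then (5.4) gives the first alternative in (3.4). Otherwise, $\|v\|\le\rho\Delta^2$, so $\pi^+\le\rho^2\Delta^2/4=\bar\pi/4$, and (5.4) gives the second alternative.

Call an iteration *reducing* if it satisfies only the second alternative in (3.4). After such an iteration, either the algorithm stops or $\Delta$ is at least halved. These iterations therefore increase $\Psi$ by at most $\frac87\rho^{-8}\le1$ in total. All other iterations decrease $\Psi$. By induction, every iterate is admissible. By (5.3), the sum of all decreases is at most $12L^2$. This part also holds for $\epsilon=0$.

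*Part 2.* Apart from repetitions, an iteration uses at most two rounds. If $\tau=0$, every iteration is coarse and decreases $\Psi$ by at least $\epsilon^2/\rho^3$. This proves (i).

In general, $\Delta\ge\sqrt\epsilon/\rho$. A coarse iteration has $\pi>\epsilon$ and $\pi>\min\{\tau,\sqrt\epsilon/\rho^2\}$. The number of coarse iterations is therefore
$$O\big(\rho^3\max\{\epsilon,\tau\}^{-2}+\rho^7\epsilon^{-1}\big).\tag{5.13}$$

Fine iterations occur only if $\epsilon<\tau$. At most $1+\log_4(1/\epsilon)$ of them are reducing, and each of the others decreases $\Psi$ by at least $\epsilon^{3/2}/\rho^3$. So there are $O(\rho^3\epsilon^{-3/2})$ fine iterations. By Lemma 3, an affine constraint causes at most one repetition during the whole run. A non-affine constraint causes at most one per iteration. The fine iterations thus use $O(\rho^3M)$ rounds, where
$$M=p+(1+q)\epsilon^{-3/2}.$$

If $\epsilon\ge\tau$, then $\epsilon^{-2}\le M$, and (5.13) proves (ii). If $\epsilon<\tau$, then $M\le2\epsilon^{-2}$ and $\tau^{-2}=\max\{1+p,(1+q)^4\}\le M$, so (ii) follows again. With persistent reporting, every constraint causes at most one repetition in total, which proves (iii). □

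The theorem counts rounds. Before each round of Algorithm 2, the coordinator solves $O(\epsilon^{-1/2})$ strictly convex QPs, by the bound on $k$ after (5.9).

**Remark 5.1.** If $x^0$ is feasible, $L$ need not be known. Run the method for $\rho=2,4,8,\dots$, and abort a run if a step is undefined or if it exceeds $\rho^8\min\{\epsilon^{-2},M\}$ rounds. Any run with $\rho\ge\max\{\rho_0,K\}$ succeeds. The total in case (ii) is thus $O(\min\{\epsilon^{-2},M\})$.

**Corollary 5.** *Let $X$ be compact, let (1.1) be feasible, and let LICQ hold at all feasible points. Let $f$ and $c$ be twice continuously differentiable everywhere. After adding a constant to $f$, (A1) and (A2) hold for some $L\ge\max_Xf$. So does (A3) if the Hessians are locally Lipschitz. For $\rho\ge\rho_0$, a point satisfying (3.1) can be found from any initial guess in a finite number of rounds that is independent of $\epsilon$.*

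*Proof.* Conditions (A1) and (A3) follow by taking a large ball for $U$. If (A2) failed for every $L$, a cluster point of the offending points and normalized multipliers would contradict LICQ at a feasible point.

A round with penalty $\rho^3$ at $(x,0)$, where $Ax=b$, satisfies
$$\|Ay-b\|^2\le\|y-x\|^2\le\operatorname{dist}(x,X)^2+2L/\rho^3 .$$
Its solution therefore satisfies (3.1) whenever $\operatorname{dist}(x,X)\le1/(2\rho)$. Any sequence that is dense in $\{x\mid Ax=b\}$ contains such a point. □

This search can be interleaved with any feasibility heuristic. Its worst-case cost can be very large, as it includes a general non-convex feasibility problem.

A KKT point may be a saddle point. To obtain second order information, replace the stopping rule in Step 1 by the following *curvature test*. When $\pi\le\epsilon$, run Algorithm 2 with one change in a). After computing $\nu$, look for a unit vector $s$ with
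$$As=0,\qquad Cs=0,\qquad s^{\mathsf T}Hs\le-10\rho\Delta .$$
If none exists, stop and return $y$. Otherwise, choose its sign so that $\nabla Q(\nu)^{\mathsf T}s\le0$, and set $d_0=\nu+\Delta s$. If Algorithm 2 returns a new point, continue with Step 4.

**Theorem 6.** *Under the assumptions of Theorem 4(ii), let $\epsilon\le\rho^{-4}$. With the curvature test, the method stops after $O(\rho^7(p+(1+q)\epsilon^{-3/2}))$ rounds at an $\epsilon$-KKT point $y$. This point satisfies*
$$s^{\mathsf T}Hs\ge-11\sqrt\epsilon\,\|s\|^2$$
*whenever $As=0$ and $\nabla c_j(y)^{\mathsf T}s=0$ for all $j$ with $c_j(y)\ge-\sqrt\epsilon$.*

*Proof.* During a curvature test, $\rho\Delta=\sqrt\epsilon$, so $\rho\pi\le\Delta\le\rho^{-3}$. The new starting point satisfies $d_0\in D$, $\|d_0-\nu\|=\Delta$, and $Q(\nu)-Q(d_0)\ge5\rho\Delta^3$. Hence b) stops at $k=1$, and the proof of Lemma 3 applies unchanged. By (5.4), a test that does not stop the method decreases $\Psi$ by at least $2\rho\Delta^3$.

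Reducing iterations with $\bar\pi>\epsilon$ are counted as before. A reducing iteration with $\bar\pi=\epsilon$ increases $\Psi$ by at most $\rho\Delta^3\le\rho^{-8}$ and is immediately followed by a curvature test. Unless the method stops, this pair decreases $\Psi$ by at least $\rho\Delta^3$. Thus admissibility is preserved, and there are $O(\rho^3\epsilon^{-3/2})$ fine iterations and curvature tests. Coarse iterations and repetitions are counted as in Theorem 4, which gives $O(\rho^7M)$ rounds.

Let $s$ be as in the statement. By (5.5) and (5.6), $\|Cs\|\lesssim\Delta\|s\|$ in the final pass. The orthogonal projection $s'$ of $s$ onto $\ker A\cap\ker C$ therefore satisfies $\|s-s'\|\lesssim\Delta\|s\|$. Since no direction was found,
$$s^{\mathsf T}Hs\ge-\big(10\rho\Delta+O(\Delta)\big)\|s\|^2\ge-11\sqrt\epsilon\,\|s\|^2 .\qquad\square$$

Suppose in addition that $X$ is compact, and that at every KKT point other than a local minimizer, $\nabla_y^2\mathcal L$ has negative curvature on the tangent space of the active constraints. Then the distance from the output to the set of local minimizers tends to zero with $\epsilon$. Indeed, every cluster point of the outputs is a KKT point. By LICQ, each of its tangent directions is a limit of directions covered by Theorem 6.

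## 6. Local Convergence Analysis

This section shows that the globalization does not interfere with the fast local convergence of ALADIN. Here, $O(\cdot)$ may depend on $\rho$ and on the solution, while $\lesssim$ keeps its previous meaning.

**Theorem 7.** *Let (A1)–(A3) and (3.1) hold, let $\rho\ge\rho_0(L)$, and run Algorithm 1 with $\epsilon=0$. In Step 2, try the full step with exact derivatives and $1/\mu\le\pi$ whenever (2.3) has a unique solution. Suppose that the iterates $z=(x,\lambda)$ have a regular KKT point $z^*=(x^*,\lambda^*)$ as a cluster point. Then they converge to $z^*$ Q-quadratically. From some index on, every iteration accepts the full step and uses exactly one round.*

*Proof.* Let $\kappa^*$ be the multiplier at $z^*$, and let $I^*=I(x^*)$. By (A2), $\|(\lambda^*,\kappa^*)\|\lesssim1$. For $z$ near $z^*$, apply Lemma 1(ii) with
$$\bar y=\hat y=x^*,\qquad W=\{j\mid c_j(x^*)\ge-3L\sigma\},\qquad\hat\kappa=\kappa^*,\qquad\hat c=c_W(x^*).$$
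It gives $\|y-x^*\|+\|\kappa-\kappa^*\|=O(\|z-z^*\|)$. Strict complementarity then implies $I(y)=I^*$.

By regularity, the map
$$F(y,\lambda,\kappa_{I^*})=\big(\nabla_y\mathcal L,\ Ay-b,\ c_{I^*}(y)\big)$$
has a nonsingular Jacobian at the solution. Its value at the result of the round is $(e,r,0)$. Since $x=y+e/\rho$, the quantities $\pi$ and $\|z-z^*\|$ are comparable.

For small $\pi$, the parameter $\mu$ is large, so second order sufficiency makes (2.3) strictly convex on its feasible set. As in Section 7 of [9], its optimality system is a Newton step for $F$ with the Jacobian perturbed by $1/\mu\le\pi$. Hence the full step satisfies
$$\|z^+-z^*\|=O(\pi^2),\qquad\pi^+=O(\pi^2).\tag{6.1}$$
Using $x^*$ as a candidate in (2.1) gives $\Psi^+\le f(x^*)+O(\pi^4)$.

Next, we show that $\Psi\ge f(x^*)$ for all $z$ near $z^*$. By (A2) and Graves' theorem on maps with a surjective derivative [8], there is a point $y'$ with
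$$Ay'=b,\qquad c_{I^*}(y')=0,\qquad\|y'-y\|\le2L\|r\| .$$
It is feasible and close to $x^*$, so $f(x^*)\le f(y')=\mathcal L(y',\lambda,\kappa)$. Moreover,
$$\mathcal L(y',\lambda,\kappa)-f(y)-\lambda^{\mathsf T}r\lesssim\|e\|\|r\|+\|r\|^2 .$$
Young's inequality now gives $f(x^*)\le\Psi$ for $\rho\ge\rho_0(L)$.

Apply this inequality to the point that (3.5) would produce from an iterate $z$ near $z^*$. Lemma 2 yields $\Psi\ge f(x^*)+2\pi^2/\rho^3$ at $z$. For small $\pi$, the full step therefore satisfies (3.3), and also $\|r^+\|\le\rho^{-1/2}$.

It remains to check (3.4). If $\pi^+\le\bar\pi/4$, the second alternative holds. Otherwise, (6.1) gives $\bar\pi=O(\pi^2)$. Then $\Delta^3=O(\pi^3)\le\pi^2/\rho^3$, and the first alternative holds. Thus the full step is accepted at every iterate in a neighborhood of $z^*$, and (6.1) completes the proof. □

## 7. Lower Bound on the Number of Rounds

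This section shows that both terms $\epsilon^{-3/2}$ and $p$ are necessary. Consider deterministic methods that know the dimension, $A$, $b$, and $x^0$, and that access the problem only through rounds (2.1). Each round may use any $(x,\lambda)$ and any penalty $\rho\ge2$. The agents may also report values and gradients of all previously active constraints. The method may perform unlimited computation and return any point.

The proof uses the resisting rotations of Nemirovski and Yudin [12]. The first instance adapts the chain function of Carmon et al. [1] to proximal rounds. The second hides a chain in affine inequalities. Lower bounds of order $\epsilon^{-2}$ for constrained problems with higher order smoothness appear in [21]. The statement below concerns ALADIN rounds under (A2) and tracks the dependence on $p$.

**Theorem 8.** *There are absolute constants $L,\gamma_0,\epsilon_0>0$ with the following property. For every such method, every $p\ge0$, and every $\epsilon\in(0,\epsilon_0]$, there is a problem with at most $p$ inequalities, all affine, on which the method needs at least*
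$$\gamma_0\big(\epsilon^{-3/2}+\min\{p,\epsilon^{-2}\}\big)$$
*rounds to return an $\epsilon$-KKT point. The problem satisfies (A1)–(A3), and $x^0$ is feasible with $f(x^0)\le L$. Its dimension may depend on $p$ and $\epsilon$.*

*Proof.* One agent holds all the data. The coupling fixes an extra variable that appears nowhere else, and this variable is suppressed below. The remaining variables form $T$ blocks. Let $E_k$ be the subspace in which all blocks after the $k$th vanish. In both instances, $x^0\in E_1$, and the problem is presented after an orthogonal change of variables $R$ from a specified group. We establish two properties, stated in the original coordinates.

- **(P)** If $1\le k\le T-2$ and $u\in E_k$, then $y\in E_{k+1}$, and the rotated report depends on $R$ only through its restriction to $E_{k+1}$.
- **(Q)** The subspace $E_{T-1}$ contains no $\epsilon$-KKT point.

These properties force more than $(T-3)/2$ rounds. Indeed, fix $R$ on $E_1$. In each round, extend $R$ by one block so that the image of the enlarged subspace contains the center. Then extend it arbitrarily by a second block. By (P), the report is consistent with all later extensions. After $n$ rounds, one more extension places the output in $RE_{2n+2}$. By (Q), the method fails if $2n+2\le T-1$.

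*Part 1.* Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. Put $\varphi=2+\arctan$ and
$$g(s,t)=\chi(-s)\varphi(-t)-\chi(s)\varphi(t).$$
Then $|g|\le4$, and $g$ vanishes for $|s|\le\frac12$. Both partial derivatives are nonpositive, and $|\partial_tg|\le1$. Moreover, $\partial_tg\le-\frac12$ if $|s|\ge1\ge|t|$.

Set $\eta=2\sqrt\epsilon$ and $T=\lfloor\eta^{-3}\rfloor$. With $y=\eta t\in\mathbb R^T$ and $t_0=1$, define
$$f(y)=4+\eta^3\sum_{j=1}^Tg(t_{j-1},t_j).$$
There are no inequalities, $x^0=0$, and all orthogonal matrices $R$ are allowed. We have $0\le f\le8$. Each variable occurs in at most two terms, so the first three derivatives of $f$ have norms $O(\eta^2\sqrt T)$, $O(\eta)$, and $O(1)$ with absolute constants. Thus (A1)–(A3) hold, and (2.1) is strongly convex for small $\epsilon$.

For (P), delete the terms with $j>k+1$. The solution of the resulting local problem lies in $E_{k+1}$ and satisfies $\rho\eta|t_{k+1}|\le\eta^2$. Hence $|t_{k+1}|<\frac12$, and the deleted terms vanish near this solution. It therefore solves the full local problem, and near it $f$ depends only on the first $k+1$ coordinates.

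For (Q), let $t_T=0$, and take the first $j$ with $|t_j|<1$. Then $\partial f/\partial y_j\le-\eta^2/2=-2\epsilon$. This proves a lower bound of order $\epsilon^{-3/2}$.

*Part 2.* Set $\eta=5\epsilon$ and $T=\min\{\lfloor p/3\rfloor,\lfloor(90\eta)^{-2}\rfloor\}$. If $T<6$, Part 1 already proves the theorem, so assume $T\ge6$.

Choose a smooth function $\psi$ on $[0,\infty)$ with $\psi(\theta)=\theta^2/2$ on $[0,1]$, such that $\psi'$ is concave, nondecreasing, and constant on $[2,\infty)$. Write $y=\eta(t,s)$ with $t\in\mathbb R^T$ and $s=(s',s'')\in\mathbb R^{2T}$. Block $j$ consists of $t_j$, $s'_j$, and $s''_j$. Define
$$f(y)=1+2\psi(\eta\|s\|)-\psi(\eta\|t\|).$$
With $t_0=9$, impose the inequalities
$$t_j\le9,\qquad-t_j-1\le s'_j,\qquad t_{j-1}-t_j-5\le s''_j,\qquad j\in\{1,\dots,T\},\tag{7.1}$$
each multiplied by $\eta$. The matrices $R$ act separately on $t$ and $s$, so they leave $f$ invariant. The point $x^0$ has $t_1=4$ and all other entries zero, and it is feasible.

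On $X$, we have $|t_j|\le9+|s'_j|$, and hence
$$\eta\|t\|\le\tfrac1{10}+\eta\|s\| .\tag{7.2}$$
Since $\psi'\le2$, it follows that $f\ge0$ on $X$. The first three derivatives of $f$ have absolute bounds, and $\nabla^2f\succeq-I$, so (2.1) is strongly convex. The Jacobian of (7.1) with respect to $(t,s',s'')$ is a $3\times3$ block triangular matrix with diagonal blocks $\pm I$ and bounded off-diagonal blocks. It and its inverse have absolute bounds. Thus (A1)–(A3) hold.

Denote the multipliers of (7.1) by $\eta\alpha_j$, $\eta\beta_j$, and $\eta\gamma_j$. For (P), delete the constraints with $j>k+1$. By uniqueness and sign symmetry, the solution lies in $E_{k+1}$. Stationarity in block $k+1$ shows that $s'_{k+1},s''_{k+1}\ge0$ and that $t_{k+1}$ is a positive multiple of $\beta_{k+1}+\gamma_{k+1}-\alpha_{k+1}$.

If $t_{k+1}>4$, then $t_k\le9$ makes the last two constraints of this block inactive. This would give $t_{k+1}\le0$, a contradiction. Hence $t_{k+1}\le4$, and all deleted constraints hold strictly. Since $f$ is invariant and all reported constraint gradients lie in $E_{k+1}$, (P) follows.

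For (Q), let $y$ be an $\epsilon$-KKT point. The constraints are affine and $x^0$ is feasible, so
$$\nabla f(y)^{\mathsf T}(y-x^0)\le\epsilon\|y-x^0\| .$$
Suppose that $\theta=\eta\|s\|\ge\frac12$. Then (7.2) gives $\eta\|t\|\le1.2\,\theta$, and the last inequality gives $\nabla f(y)^{\mathsf T}y\le O(\epsilon)\theta$. On the other hand, concavity of $\psi'$ yields
$$\nabla f(y)^{\mathsf T}y\ge(2-1.44)\,\theta\psi'(\theta)\ge0.28\,\theta .$$
This is impossible for small $\epsilon$. Thus $\eta\|s\|$ and $\eta\|t\|$ are below $1$, and $\nabla f(y)=\eta(-t,2s)$.

With $\gamma_{T+1}=0$, approximate stationarity says that each of the numbers
$$-t_j+\alpha_j-\beta_j-\gamma_j+\gamma_{j+1},\qquad2s'_j-\beta_j,\qquad2s''_j-\gamma_j$$
has absolute value at most $\frac15$. By complementarity, $\beta_j$ is within $\frac15$ of $2\max\{0,-t_j-1\}$. Likewise, $\gamma_j$ is within $\frac15$ of
$$\bar\gamma_j=2\max\{0,\ t_{j-1}-t_j-5\}.$$
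Set $\bar\gamma_{T+1}=0$. Since $t+2\max\{0,-t-1\}=|t+1|-1$, we obtain
$$\bar\gamma_{j+1}\ge\bar\gamma_j+|t_j+1|-2\qquad\text{whenever }t_j<9.\tag{7.3}$$

Suppose that $t_T=0$. Let $i\ge0$ be the last index with $t_i=9$, and let $l>i$ be the first index with $\bar\gamma_{l+1}=0$. The numbers $t_{i+1},\dots,t_l$ decrease in steps larger than $5$, so at most one of them satisfies $|t_j+1|<2$. Summing (7.3) gives
$$0=\bar\gamma_{l+1}\ge\bar\gamma_{i+1}+|t_{i+1}+1|-4\ge(4-t_{i+1})+(t_{i+1}+1)-4=1 .$$
This contradiction proves (Q), and hence a lower bound of order $\min\{p,\epsilon^{-2}\}$. Taking the harder of the two instances proves the theorem. □

Fix a sufficiently large $L$. For the methods considered in this section, Theorems 4 and 8 show that the worst-case number of rounds is
$$\Theta\big(\epsilon^{-3/2}+\min\{p,\epsilon^{-2}\}\big)$$
whenever $q$ is bounded. With persistent reporting, this holds for every $q$.

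## 8. Conclusions

This paper has replaced the globalization of ALADIN, which can stall, by a procedure with an explicit bound on the number of rounds. Under (A1)–(A3), a sufficiently large penalty, and a nearly feasible start, the method needs $O(\min\{\epsilon^{-2},p+(1+q)\epsilon^{-3/2}\})$ rounds. It retains quadratic convergence near regular minimizers, and a variant certifies approximate second order conditions.

The constants have not been optimized, and no numerical performance is claimed. The lower bound does not cover randomized methods, penalties below $2$, or general scaling matrices. The optimal dependence on $q$ remains open when the agents report only their currently active constraints.
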